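\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{\bf Inferential Wasserstein GANs Are Density Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Autoencoder GANs are trained without a likelihood, yet their reconstruction error is routinely read as one. We prove that a corrected form of this reading is valid. Let the data have a density on a $d$-dimensional manifold, and let the generator be $L$-Lipschitz with a Gaussian input of dimension $p\le d/4$. Divide the prior density of a sample's code by $L^p$ and by the volume of a $(d-p)$-dimensional ball whose radius is the reconstruction error. For every nearly optimal inferential Wasserstein GAN (iWGAN), the logarithm of this ratio equals the true log-density up to a mean absolute error of $O(\log d)$. This is the total error, not the error per coordinate. The result is nonasymptotic and holds over a nonparametric class of densities once $L^p\ge d^{Cd}$, so a polynomial $L$ suffices when $p$ is proportional to $d$. To prove it, we determine the best Wasserstein error of an $L$-Lipschitz generator up to a factor $1+O(\log d/d)$. We deduce a maximum likelihood principle for the iWGAN, consistent highest density regions, and a similar density formula for ordinary autoencoders. We also show that, for a nearly optimal iWGAN, the reconstruction error alone can rank the samples in reverse order.
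\end{abstract}

\section{Introduction}

A generative model for a random variable $X$ can be asked to produce new samples, and it can be asked how plausible a given sample is. The two main families of latent variable models treat the second task differently. Variational autoencoders \citep{kingma} maximize a lower bound on the log-likelihood, and this bound scores each observation. Generative adversarial networks (GANs) \citep{goodfellow} and Wasserstein GANs (WGANs) \citep{arjovsky} minimize a distance between the law $P_X$ of the data and the law $P_{G(Z)}$ of a generated sample, where $Z\sim N(0,I_p)$. If $p$ is smaller than the dimension of the data, then $P_{G(Z)}$ is singular and provides no likelihood.

The inferential WGAN (iWGAN) of \citet{chen} adds a deterministic encoder $Q$ to the generator $G$. With an optimal critic, its objective is
\begin{equation}\label{eq:iwgan}
\E\|X-G(Q(X))\|+W_1\big(P_{G(Q(X))},P_{G(Z)}\big),
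\end{equation}
where $W_1$ is the 1-Wasserstein distance, and a penalty drives $Q(X)$ toward $N(0,I_p)$. These authors asked whether autoencoder GANs obey a maximum likelihood principle. They proposed to use the reconstruction error
\[
e_x=\|x-G(Q(x))\|
\]
as an energy, $\exp(-e_x)$ as a quality score, and the samples with small $e_x$ as a highest density region (HDR). Their derivation replaces expectations under the energy model by expectations under the generator and the data, so it presupposes that the energy model fits. The basic question therefore remains. Nothing in \eqref{eq:iwgan} rewards a large error at an unlikely point, so why should a minimizer carry any information about the density?

A volume count suggests an answer. Suppose that $X$ has density $\rho$ in dimension $d$, let $\phi$ be the density of $Z$, and put $k=d-p$. An $L$-Lipschitz generator lays a $p$-dimensional sheet through the data. If the sheet is fully stretched, it carries mass $\phi(z)/L^p$ per unit area. If the data assigned to it fill a round tube of radius $e_x$, that mass also equals $\rho(x)\omega_ke_x^k$, where $\omega_k$ is the volume of the unit ball of $\R^k$. This would give
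\begin{equation}\label{eq:formula}
\rho(x)\approx\frac{\phi(Q(x))}{\omega_kL^p\,e_x^{\,k}}.
\end{equation}
We prove that near optimality in \eqref{eq:iwgan} forces \eqref{eq:formula}. No assumption is made on the smoothness, curvature or injectivity of the learned maps.

\subsection{Related work}

\noindent{\bf Reconstruction error as a score.} Reconstruction error is a standard tool for anomaly detection, and its failures are well documented \citep{bouman,yamac}. Known links to the density change the training criterion. Denoising autoencoders learn the gradient of the log-density \citep{alain}. Normalized autoencoders sample from the energy model during training \citep{yoon,das}. Injective flows add a Jacobian determinant to the loss \citep{sorrenson}. The closest precursor of \eqref{eq:formula} is the novelty score of \citet{pidhorskyi}, which multiplies a latent density, a Jacobian factor and a radial density of the residual. It is derived from an assumed signal-plus-noise model by linearization and an independence assumption, and it comes without an error bound.

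\noindent{\bf Transport and likelihood.} Entropic optimal transport performs maximum likelihood deconvolution \citep{rigollet}, but the entropic term is absent from the iWGAN and from the Wasserstein autoencoder \citep{tolstikhin}. In general, good samples need not come with a good likelihood \citep{theis}.

\noindent{\bf Approximation by generators.} The optimal error of a large finite codebook is the subject of high-resolution quantization theory \citep{zador,graf}. \citet{mosconi} found the analogous limit for connected one-dimensional sets. Rates are known for Lipschitz curves \citep{ehler} and for networks of a given size \citep{yang}, and \citet{kobayashi} give a lower bound under a Sobolev constraint. Rates do not suffice here. Because of the power $k$ in \eqref{eq:formula}, a constant factor in the error changes the log-density by order $d$.

\noindent{\bf Gaussian comparison.} \citet{mourtada} proved that the Wills functional of a set decreases under contractions. The Gaussian representation of this functional is due to \citet{vitale}. Our lower bounds start from a weighted form of Mourtada's inequality.

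\subsection{Our Contributions}

Our main result, Theorem \ref{thm:main}, shows that \eqref{eq:formula} holds on the logarithmic scale with mean absolute error $O(\log d)$. It applies to every iWGAN whose loss is within a factor $1+O(\log d/d)$ of the optimum, under the conditions of Section \ref{sec:model}, when the regularity bounds are polynomial in $d$ and $\max\rho/\min\rho$ is at most exponential. For comparison, the log-density of a product distribution fluctuates on the scale $\sqrt d$. The same theorem shows that the fitted pair nearly maximizes the expected log-likelihood in an energy model, which answers the question of \citet{chen} in this regime. To our knowledge, this is the first proof that minimizing an ordinary reconstruction loss through a continuous bottleneck recovers the density at individual samples.

Two results of separate interest lead to this conclusion. Theorem \ref{thm:onesided} shows that \eqref{eq:formula} rarely overestimates the density by much, however the model was trained. Theorem \ref{thm:value} gives the optimal error of the WGAN and the iWGAN with its sharp constant in high dimension. Its upper bound requires a generator that wastes almost none of its Lipschitz budget, and this construction is the main technical step. Passing from a one-sided pointwise bound and a matching average bound to a two-sided statement is a familiar device in source coding \citep{kontoyiannis}.

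Section \ref{sec:model} describes the model and bounds its normalizing constant. Section \ref{sec:value} determines the approximation error. Section \ref{sec:mle} contains the likelihood results, and Section \ref{sec:examples} gives two examples. The theorems and corollaries are proved in the Appendix.

\section{The Model and Its Normalizing Constant}\label{sec:model}

\subsection{Setting}

Let $\cX\subset\R^D$ be a compact smooth $d$-dimensional submanifold without boundary, and let $X$ have density $\rho$ with respect to its volume measure. Write $B(x,t)$ for a closed Euclidean ball. One number $M\ge D$ measures the regularity of the problem.
\begin{itemize}
\item[(A1)] $\cX\subset B(0,M)$, $M^{-d}\le\rho\le M^d$, and $|\log\rho(x)-\log\rho(x')|\le M\|x-x'\|$.
\item[(A2)] The map $(x,v)\mapsto x+v$, defined for normal vectors $v$ at $x\in\cX$ with $\|v\|\le1/M$, is injective and has Jacobian at least $1/2$.
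\item[(A3)] For each $x\in\cX$ and $0<t\le1/M$ there is a map $\psi$ from $B(0,3t)\subset\R^d$ to $\cX$ that changes distances by factors in $[\exp(-Mt),\exp(Mt)]$, with $\psi(0)=x$ and $\psi(B(0,2t))\supset\cX\cap B(x,t)$.
\item[(A4)] $1\le p\le d/4$, $d\ge C_0\log M$ and $L^p\ge M^{C_0d}$, where $C_0$ is a large absolute constant.
\end{itemize}
Every positive Lipschitz density on such a manifold satisfies (A1)--(A3) for some $M$. The case to keep in mind is $M$ polynomial in $d$, which allows exponentially many modes and exponentially deep valleys between them. Condition (A4) asks for a true bottleneck, a high dimension, and a high resolution. The last requirement makes the optimal errors small compared with the distance over which $\rho$ varies. We assume (A1)--(A4) everywhere except in Theorem \ref{thm:normal}. The letter $C$ denotes absolute constants that do not depend on $C_0$.

Let $\cG_L$ be the class of $L$-Lipschitz maps $G:\R^p\to\R^D$. Let $\cQ$ be the class of measurable encoders for which $Q(X)$ has the law of $Z$. For $Q\in\cQ$ the second term of \eqref{eq:iwgan} vanishes. The WGAN and the iWGAN have the common optimal value
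\begin{equation}\label{eq:WL}
W_L=\inf_{G\in\cG_L}W_1(P_X,P_{G(Z)})=\inf_{G\in\cG_L,\,Q\in\cQ}\E\,e_X;
\end{equation}
the equality is checked in Appendix C. For $0\le\delta\le1$, we call $(G,Q)\in\cG_L\times\cQ$ {\it $\delta$-optimal} if $\E\,e_X\le(1+\delta)W_L$.

\subsection{A Bound for Every Generator}

The normalizing constant of an autoencoder energy is intractable. However, it is largest when the generator is linear.

\begin{theorem}\label{thm:normal}
For every $G\in\cG_L$ and $\sigma>0$,
\[
\int_{\R^D}\sup_z\Big\{\phi(z)\exp\Big(-\frac{\|x-G(z)\|^2}{2\sigma^2}\Big)\Big\}dx\le(2\pi\sigma^2)^{(D-p)/2}(L^2+\sigma^2)^{p/2}.
\]
Equality holds when $G/L$ is a linear isometry.
\end{theorem}

Theorem \ref{thm:normal} is the comparison of \citet{mourtada} with the weight $\phi$ inserted, and the weight needs no new idea. Its value for us is that it loses no factor exponential in $p$, as a covering of the latent space would. Define
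\begin{equation}\label{eq:score}
\ell(x,z)=\log\frac{\phi(z)}{\omega_kL^p\|x-G(z)\|^k},\qquad \ell(x)=\ell(x,Q(x)).
\end{equation}
The score $\ell(x)$ is the logarithm of the right side of \eqref{eq:formula}. It costs one evaluation of each network.

\begin{theorem}\label{thm:onesided}
For every $G\in\cG_L$, $a\ge1$ and $t\ge0$,
\[
\PP\Big\{\sup_{\|z\|^2\le a}\ell(X,z)>\log\rho(X)+t\Big\}\le C\sqrt k\,(d\log M+a)\exp(-t).
\]
\end{theorem}

Thus an encoder with codes of polynomial size can overstate the log-density by more than $O(\log M)$ only on a set of small probability. A poorly trained model can of course understate it.

\section{Approximation Error Bound}\label{sec:value}

The volume count in the introduction predicts that a point $x$ with code $z$ has reconstruction error
\begin{equation}\label{eq:r}
r(x,z)=\Big(\frac{\phi(z)}{\omega_kL^p\rho(x)}\Big)^{1/k}.
\end{equation}
Let $R_L$ be the minimum of $\E\,r(X,Z)$ over all couplings of $X$ and $Z$. The minimum is attained when $\rho(X)$ and $\phi(Z)$ increase together. If $q_\rho$ and $q_\phi$ are their quantile functions, then
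\[
R_L=(\omega_kL^p)^{-1/k}\int_0^1\Big(\frac{q_\phi(u)}{q_\rho(u)}\Big)^{1/k}du.
\]

\begin{theorem}\label{thm:value}
The optimal value \eqref{eq:WL} satisfies
\[
\Big(1-\frac{C\log M}{k}\Big)R_L\le W_L\le\Big(1+\frac{C\log M}{k}\Big)R_L.
\]
\end{theorem}

Theorem \ref{thm:value} gives the rate $L^{-p/(d-p)}$ together with its dependence on the density and on the prior. For the upper bound we cut $\cX$ into small boxes and fold a part of the latent space into each box, at nearly full speed $L$. The difficulty is that the transitions between boxes also carry Gaussian mass. Their transport cost has to be negligible even compared with $R_L/k$. We achieve this by arranging the boxes along a tree and joining them one scale at a time.

\section{Probabilistic Interpretation and the MLE}\label{sec:mle}

We need two characteristics of the density:
\[
\Lambda=\Big(\frac{\max\rho}{\min\rho}\Big)^{1/k},\qquad
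\mathcal V=k\log\E\,\rho(X)^{-1/k}+\E\log\rho(X).
\]
The first is bounded when the density ratio is at most exponential in $d$. The second is bounded when $\log\rho(X)$ is sub-Gaussian with variance proxy $O(d)$.

\begin{theorem}\label{thm:main}
Let $(G,Q)$ be $\delta$-optimal.\\
(a). The reconstruction error follows the prediction \eqref{eq:r}:
\[
\E\big|e_X-r(X,Q(X))\big|\le C\Big(\delta+\frac{\log M}{k}\Big)W_L.
\]
(b). The score \eqref{eq:score} recovers the log-density:
\[
\E\big|\ell(X)-\log\rho(X)\big|\le C\Lambda\,(k\delta+\log M).
\]
(c). Let $T=W_L/k$, and let $P_T$ be the law on $\cX$ with density proportional to
\[
\exp\big(-e_x/T-\|Q(x)\|^2/2\big).
\]
Then the Kullback--Leibler divergence satisfies $\mathrm{KL}(P_X\|P_T)\le k\delta+C\log M+\mathcal V$.\\
(d). Suppose instead that $(G,Q)\in\cG_L\times\cQ$ minimizes $\E\log e_X$ up to an additive error $\delta$. Then $\E|\ell(X)-\log\rho(X)|\le k\delta+C\log M$.
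\end{theorem}

Part (c) is the maximum likelihood principle. The expected log-likelihood of $P_T$ is within $k\delta+C\log M+\mathcal V$ of the maximum over {\it all} densities, although training never involves a normalizing constant. The energy of \citet{chen} needs two changes: a temperature, which is essentially the optimal loss divided by $k$, and the term $\|Q(x)\|^2/2$. The factor $\Lambda$ in (b) arises because regions of very high density contribute little to the mean error. Part (d) shows that a logarithmic loss removes it.

Part (a) does not need exactly Gaussian codes. Add the penalty $L\,W_1(P_{Q(X)},P_Z)$ to \eqref{eq:iwgan}, allow all measurable encoders, and suppose that the total is at most $(1+\delta)W_L$. The expression \eqref{eq:iwgan} is at least $W_L$ by the triangle inequality. Hence there is a coupling with $L\,\E\|Q(X)-Z\|\le\delta W_L$ and $\E\|X-G(Z)\|\le(1+\delta)W_L$. Our proof of (a) applies to couplings, and both $G$ and $r(x,\cdot)$ are $L$-Lipschitz. So (a) holds for the penalized problem as well.

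\subsection{Extension to Ordinary Autoencoders}

An ordinary autoencoder imposes no distribution on its codes. It only keeps them in a bounded set, for instance by a sigmoid. In this case the error alone determines the density.

\begin{theorem}\label{thm:plain}
Suppose that $(G,Q)$ minimizes $\E\,e_X$ within a factor $1+\delta$, $0\le\delta\le1$, over $G\in\cG_L$ and all measurable $Q:\cX\to[0,1]^p$. Then, with $\bar e=\E\,e_X$,
\[
\E\Big|\log\frac{\bar e}{\omega_kL^p\,e_X^{\,k+1}}-\log\rho(X)\Big|\le C\Lambda\,(k\delta+\log M).
\]
\end{theorem}

\subsection{Highest Density Regions and Finite Samples}

An HDR is a superlevel set of $\rho$ \citep{hyndman}. To estimate it, a score has to be accurate only relative to the spread of $\log\rho(X)$. Put $m(t)=\sup_u\PP\{|\log\rho(X)-u|\le t\}$.

\begin{corollary}\label{cor:hdr}
Let $U$ be an HDR, and let $\widehat U$ be a set of the same probability. The bound
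\[
P_X(U\triangle\widehat U)\le2\inf_{t>0}\{m(t)+\beta/t\}
\]
holds with $\beta=C\Lambda(k\delta+\log M)$ if $\widehat U$ is a superlevel set of $\ell$ for a $\delta$-optimal iWGAN, or a sublevel set of $e_x$ for the autoencoder of Theorem \ref{thm:plain}. It holds with $\beta$ increased by $\sqrt p$ if $\widehat U$ is a sublevel set of $e_x$ for a $\delta$-optimal iWGAN.
\end{corollary}

The last case is the rule of \citet{chen}. It is therefore justified when $\sqrt p$ is also small compared with the spread of the log-density.

The results carry over to a generator fitted to the empirical law $P_n$ of $n$ independent observations. No trained encoder is needed for this, so the next statement is about the WGAN itself.

\begin{corollary}\label{cor:sample}
Let $n\ge(M^CL^{p/k})^{d+2}$, and let $\widehat G$ minimize $W_1(P_n,P_{G(Z)})$ over $\cG_L$ up to an additive error $W_L/k$. Define $\widehat\ell(x)=\sup_{\|z\|^2\le8k}\ell(x,z)$ using $\widehat G$. With probability at least $1-1/M$ over the sample, a new observation $X$ satisfies
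\[
\PP\big\{|\widehat\ell(X)-\log\rho(X)|>t\big\}\le\frac{C\Lambda\log M}{t}+\exp(-k)\qquad\text{for all }t>0.
\]
\end{corollary}

The sample size is exponential in $d$, as is usual for a nonparametric class.

\section{Examples}\label{sec:examples}

Let $\cX$ be the product of $d$ unit circles in $\R^{2d}$, and fix a smooth, positive, nonconstant density $\rho_1$ on the circle. In both examples (A1)--(A3) hold with $M=O(d)$, using angles as charts. We take any $L$ satisfying (A4) and let $d\to\infty$.

\noindent{\bf Consistent regions.} Give every coordinate the density $\rho_1$, independently. Then $\Lambda=O(1)$, Hoeffding's lemma gives $\mathcal V=O(1)$, and the Berry--Esseen theorem gives $m(t)=O((1+t)/\sqrt d)$. If $\delta=O(\log d/d)$, the mean error of $\ell$ and the divergence in Theorem \ref{thm:main}(c) are both $O(\log d)$. The HDR based on $\ell$ then has error $O(d^{-1/4}\sqrt{\log d})$. It remains consistent whenever $\delta=o(d^{-1/2})$. If in addition $p=o(d)$, the HDR based on $e_x$ alone is consistent too.

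\noindent{\bf A reversed ranking.} Now give $\lfloor\sqrt d\rfloor$ of the independent coordinates the density $\rho_1$, make the others uniform, and take $p=\lfloor d/4\rfloor$. Use the pair $(G,Q)$ built in Appendix C, which is $\delta$-optimal with $\delta=O(\log d/d)$. By Theorem \ref{thm:main}(b),
\[
k\log e_X=\log\phi(Q(X))-\log\rho(X)+\text{constant}+O_P(\log d).
\]
The first two terms on the right are asymptotically normal on the scales $d^{1/2}$ and $d^{1/4}$, so the first dominates. By Steps 2 and 3 of the construction, $\log\phi(Q(X))$ and $\log\rho(X)$ are within $o_P(1)$ of two comonotone variables. Hence the standardized versions of $\log e_X$ and $\log\rho(X)$ differ by $o_P(1)$. Asymptotically, the score $\exp(-e_x)$ gives its best values to the {\it least} likely samples. The HDR based on $\ell$ is still consistent, because $\log d=o(d^{1/4})$.

\section{Conclusion}

We have shown that, at high resolution, a nearly optimal iWGAN determines the log-density of its data up to a logarithmic error. The density is read off from the norm of the code and the reconstruction error. The Lipschitz bound on the generator does the work of the missing normalizing constant, because it limits the volume that can be reconstructed accurately.

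Several questions remain. First, we have not treated $p>d/4$ or low resolution. For $p\ge d$ the volume count has no meaning, and reconstruction can be accurate whatever the density is. Second, we do not know whether the term $\log M$ can be replaced by a constant. Third, our guarantees concern $X\sim P_X$, and they do not exclude well reconstructed points far from the data. Finally, the theorems describe near minimizers over the whole Lipschitz class. How closely gradient training of a given architecture approaches them is a separate problem.

\appendix
\section*{Appendix}

Appendices A--C are written to cover two priors: the standard normal law, and the uniform law on $[0,1]^p$, which is needed for Theorem \ref{thm:plain}. In each case $\phi$ is the prior density and $z$ ranges over its support.

Put $b=L^{-p/k}$. By (A4), $b\le M^{-C_0}$, $d/k\le4/3$ and $p/k\le1/3$. Moreover, $M\ge d$ exceeds any given absolute constant once $C_0$ is large. We have $(2/\sqrt k)^k\le\omega_k\le2^k$ and $\phi\le1$. Also $\E\,\phi(Z)^{1/k}\ge1/2$, since in the normal case this mean is $(2\pi)^{-p/2k}(1+1/k)^{-p/2}$. Therefore
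\begin{equation}\label{eq:range}
\tfrac12M^{-4/3}\phi(z)^{1/k}\,b\le r(x,z)\le M^2b,\qquad M^{-2}b\le R_L\le M^2b.
\end{equation}

\subsection*{A. Proof of Theorem \ref{thm:normal}}

Fix $z_1,\dots,z_n$, and put $a_i=G(z_i)/\sigma$ and $a_i'=Lz_i/\sigma$. For $t\in[0,1]$, let $Y(t)$ be a Gaussian vector with covariances and means
\[
\Sigma_{ij}(t)=(1-t)\langle a_i,a_j\rangle+t\langle a_i',a_j'\rangle,\qquad \E Y_i(t)=\log\phi(z_i)-\Sigma_{ii}(t)/2.
\]
For $\beta\ge1$ let $f(y)=(\sum_i\exp(\beta y_i))^{1/\beta}$. Then $\partial_{ij}f\le0$ for $i\ne j$. Differentiating $\sum_j\partial_jf=f$ gives $\sum_j\partial_{ij}f=\partial_if$. By Gaussian integration by parts,
\begin{align*}
\frac{d}{dt}\E f(Y(t))&=\frac12\sum_{i,j}\Sigma_{ij}'\,\E\,\partial_{ij}f-\frac12\sum_i\Sigma_{ii}'\,\E\,\partial_if\\
&=-\frac14\sum_{i\ne j}\big(\|a_i'-a_j'\|^2-\|a_i-a_j\|^2\big)\E\,\partial_{ij}f\ \ge\ 0.
\end{align*}
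Letting $\beta\to\infty$, we get $\E\max_i\exp Y_i(0)\le\E\max_i\exp Y_i(1)$. We may write $Y_i(0)=\log\phi(z_i)+\langle N,a_i\rangle-\|a_i\|^2/2$ with $N\sim N(0,I_D)$. Completing the square gives
\[
\E\max_i\exp Y_i(0)=(2\pi\sigma^2)^{-D/2}\int_{\R^D}\max_i\phi(z_i)\exp\Big(-\frac{\|x-G(z_i)\|^2}{2\sigma^2}\Big)dx,
\]
and the same identity holds for $Y(1)$ in $\R^p$. Let the points $z_i$ exhaust a countable dense set. By monotone convergence, the integral in the theorem is at most
\[
(2\pi\sigma^2)^{(D-p)/2}\int_{\R^p}\sup_z\phi(z)\exp\Big(-\frac{\|y-Lz\|^2}{2\sigma^2}\Big)dy,
\]
with equality if $G/L$ is a linear isometry. For the normal prior, the supremum equals $(2\pi)^{-p/2}\exp\{-\|y\|^2/(2L^2+2\sigma^2)\}$, and its integral is $(L^2+\sigma^2)^{p/2}$. For the uniform prior, the integral is $(L+\sigma\sqrt{2\pi})^p$. Both are at most $(L+3\sigma)^p$.

\subsection*{B. Proof of Theorem \ref{thm:onesided}}

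Let $\phi_u(x)=\sup\{\phi(z):\|x-G(z)\|\le u\}$, with $\sup\emptyset=0$. We first show that
\begin{equation}\label{eq:tube}
\int_\cX\phi_u(x)\,dx\le C\sqrt k\,\omega_kL^pu^k\qquad\text{for }0<u\le M^{-2}.
\end{equation}
Take $\sigma=u/\sqrt k$, so that $\sigma^2DM^2\le1/4$. Let $N_x$ be the ball of radius $1/M$ in the normal space at $x$. For any $w\in\R^D$, the symmetry $v\mapsto-v$ and Markov's inequality give
\begin{align*}
\int_{N_x}\exp\Big(-\frac{\|v+w\|^2}{2\sigma^2}\Big)dv
&\ge\exp\Big(-\frac{\|w\|^2}{2\sigma^2}\Big)\int_{N_x}\exp\Big(-\frac{\|v\|^2}{2\sigma^2}\Big)dv\\
&\ge\frac34(2\pi\sigma^2)^{(D-d)/2}\exp\Big(-\frac{\|w\|^2}{2\sigma^2}\Big).
\end{align*}
Restrict the integral in Theorem \ref{thm:normal} to the tube in (A2), and use this inequality with $w=x-G(z)$. Since $u^2/(2\sigma^2)=k/2$, we obtain
\[
\frac38\exp(-k/2)\int_\cX\phi_u(x)\,dx\le(2\pi\sigma^2)^{k/2}(L+3\sigma)^p\le2L^p(2\pi u^2/k)^{k/2}.
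\]
Stirling's formula gives $(2\pi/k)^{k/2}\exp(k/2)\le C\sqrt k\,\omega_k$, and \eqref{eq:tube} follows.

The inequality $\ell(x,z)>\log\rho(x)+t$ says that $\|x-G(z)\|<\exp(-t/k)\,r(x,z)$. For $\|z\|^2\le a$, the values of $k\log r$ lie in an interval of length $J=2d\log M+a/2$. Put $u_j=\exp(-(t+j)/k)\max r$ for integers $j\ge0$. By \eqref{eq:range}, $u_j\le M^{-2}$. If the inequality holds at $(x,z)$, choose $j\le J$ with $u_{j+1}<\exp(-t/k)\,r(x,z)\le u_j$. Then $\phi(z)\le\phi_{u_j}(x)$, so
\[
\rho(x)=\frac{\phi(z)}{\omega_kL^pr(x,z)^k}\le\exp(1-t)\,\frac{\phi_{u_j}(x)}{\omega_kL^pu_j^k}.
\]
By \eqref{eq:tube}, the set of $x$ satisfying this bound has probability at most $C\sqrt k\exp(-t)$. Summing over $j\le J$ completes the proof.

\subsection*{C. Proof of Theorem \ref{thm:value}}

We begin by reducing couplings to encoders. Given $G$ and a coupling $(X,Z)$, partition $\cX$ into finitely many sets of small diameter. Since $P_X$ has no atoms, there is a measurable $Q$ such that, conditionally on each set, $Q(X)$ and $Z$ have the same law. Then $Q\in\cQ$. If an integrable function $f(x,z)$ is continuous in $x$ uniformly in $(x,z)$, then $\E f(X,Q(X))\to\E f(X,Z)$ as the diameters tend to zero. This applies to $\|x-G(z)\|$, to $r(x,z)$, and to Lipschitz functions of the two. In particular, it proves the equality in \eqref{eq:WL}.

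\subsubsection*{C.1. The Lower Bound}

For $G\in\cG_L$ and any coupling, write $e=\|X-G(Z)\|$, $r=r(X,Z)$ and
\[
\Delta=\log\rho(X)-\ell(X,Z)=k\log(e/r).
\]
For the normal prior, $\E\exp(\|Z\|^2/4)=2^{p/2}$. So for both priors $\PP\{\|Z\|^2>2p+4t\}\le\exp(-t)$. Theorem \ref{thm:onesided} now yields
\begin{equation}\label{eq:minus}
\PP\{\Delta<-t\}\le CM^3(1+t)\exp(-t),\qquad \E\Delta_-\le C\log M.
\end{equation}
For $t=20\log M$ this probability is at most $M^{-10}$. On the complementary event, $r-e\le(t/k)r$. By \eqref{eq:range},
\begin{equation}\label{eq:lower}
\E(r-e)_+\le\frac tk\,\E r+M^{-8}b\le\frac{C\log M}{k}\,\E r.
\end{equation}
Hence $\E e\ge(1-C\log M/k)\E r\ge(1-C\log M/k)R_L$.

\subsubsection*{C.2. A Matching Lemma}

The next lemma is a soft covering argument in the manner of \citet{wyner}. See \citet{talagrand} for random matching in high dimension.

\begin{lemma}\label{lem:match}
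Let $U$ be uniform on $[0,s]^k$, let $I$ be uniform on $\{1,\dots,N\}$, and let $0<R\le s/2$. There are points $\xi_1,\dots,\xi_N\in[0,s]^k$ and a coupling of $U$ and $I$ with
\[
\E\big(\|U-\xi_I\|-R\big)_+\le\frac{8k^{3/2}R^2}{s}+s\sqrt k\,\Big(\frac{s^k}{N\omega_kR^k}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
For $u,y\in[0,s]^k$ put $\kappa_1(u,y)=\mathbf 1\{\|u-y\|\le R\}/(\omega_kR^k)$ and $f(u)=1-\int\kappa_1(u,y)dy$. Then $0\le f\le1$, and $f$ vanishes at distance more than $R$ from the boundary. So $\E f(U)\le2kR/s$. Divide $[0,s]^k$ into equal cubes with side between $2R$ and $4R$. Put $\kappa_2(u,y)=f(u)f(y)/\int_Kf$ if $u$ and $y$ lie in the same cube $K$ and $\int_Kf>0$, and put $\kappa_2=0$ otherwise. The kernel $\kappa=\kappa_1+\kappa_2$ is symmetric and integrates to one in each variable. Let $A=s^k/(\omega_kR^k)$. We have $\iint\kappa_1^2\le A$, and $\iint\kappa_2^2$ is at most the number of cubes, which is at most $A$. Thus $\iint\kappa^2\le4A$.

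Draw the $\xi_i$ independently and uniformly, and draw $U'$ from $\kappa(\cdot,\xi_I)$. On average over the $\xi_i$, we have $\E(\|U'-\xi_I\|-R)_+\le(2kR/s)\,4R\sqrt k$. Given the $\xi_i$, the density of $U'$ is $N^{-1}\sum_i\kappa(\cdot,\xi_i)$. Its mean is $s^{-k}$, and its integrated variance is at most $4A/(Ns^k)$. By the Cauchy--Schwarz inequality, its mean total variation distance from the uniform law is at most $(A/N)^{1/2}$. Couple $U$ and $U'$ maximally. A disagreement costs at most $s\sqrt k$. The claimed bound therefore holds on average, and so for some choice of the $\xi_i$.
\end{proof}

\subsubsection*{C.3. The Upper Bound}

In view of \eqref{eq:range}, the upper bound follows from the next proposition.

\begin{proposition}\label{prop:build}
There are $G\in\cG_L$, $Q\in\cQ$ and $1\le\theta\le1+C\log M/k$ such that
\[
\E\,r(X,Q(X))\le R_L+M^{-10}b,\qquad \E\big(e_X-\theta\,r(X,Q(X))\big)_+\le M^{-10}b.
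\]
\end{proposition}

\begin{proof}
Let $\eta=M^{-C_1}$ for a large absolute constant $C_1$, and take $C_0\ge100C_1$, so that $b\le\eta^{100}$. We write $u\lesssim v$ for $u\le M^{O(1)}v$. All constants hidden in $O(\cdot)$ are absolute and independent of $C_1$. Put
\[
s=b\eta^{-10},\qquad h=b\eta^{-21},\qquad S=b\eta^{-43},\qquad H=\lceil\eta^{-2}\rceil,\qquad\theta=\eta^{-23/k}.
\]
By (A4), $\theta\le\min(2,1+C\log M/k)$. The scales are chosen so that $s^2/h$, $h^2/S$ and $hS$ are all at most $\eta b$.

By (A1) and (A3), a ball of radius $t\le4M$ centered on $\cX$ has probability at least $(t/M^{O(1)})^d$. Consequently,
\begin{equation}\label{eq:net}
\text{a $t$-separated subset of $\cX$ has at most $(M^{O(1)}/t)^d$ points, for }0<t\le4M.
\end{equation}

\noindent{\bf Step 1: cells in the data space.} Let $t_0=3h\sqrt d$. Place a cubic grid of side $S$ on $\R^D$. By averaging over its translates, we may assume that $X$ lies within $t_0$ of a wall with probability at most $2Dt_0/S$. For each grid cube that meets $\cX$, take a chart from (A3), centered in that cube, with $t=S\sqrt D$. Its distortion is at most $\exp(\tau)$, where $\tau=MS\sqrt D$. Tile $\R^d$ by translates of $K=[0,h)^p\times[0,s)^k$. If a translate meets $B(0,2t)$ and its image lies in the open grid cube, call this image a {\it regular cell}.

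Regular cells are disjoint, have diameter at most $t_0$, and cover all points of $\cX$ farther than $t_0$ from the walls. We write each as $c=\psi_c(K)$ and choose a point $x_c\in c$. Then $P_X(c)$ is within a factor two of $\rho(x_c)h^ps^k$. Moreover, the law of $X$ given $c$ has total variation distance $\lesssim S$ from the image under $\psi_c$ of the uniform law on $K$.

Divide the rest of $\cX$ into {\it irregular cells} according to the nearest point $x_c$ of a maximal $h$-separated subset of $\cX$. Every cell lies in $B(x_c,t_0)$. By the mass estimate above and \eqref{eq:net}, the number $N_0$ of cells and the irregular mass satisfy
\begin{equation}\label{eq:cells}
N_0\le\frac{M^{O(d)}}{h^ps^k},\qquad\PP\{X\text{ lies in an irregular cell}\}\lesssim h/S=\eta^{22}.
\end{equation}

\noindent{\bf Step 2: blocks in the latent space.} Let $\phi_1$ and $\Phi$ be the density and distribution function of one coordinate of $Z$. Cut its support into $H$ intervals of probability $1/H$. A {\it block} is a product of $p$ such intervals. For an interval $I$, let $m_I=\sup_I\phi_1\le1$. Put $L'=(1-1/(4p))L$, and let $a_I$ be the largest multiple of $h$ not exceeding $L'/(Hm_I)$. Then $a_I\ge(1-1/(2p))L/(Hm_I)$. The map $z\mapsto a_IH\{\Phi(z)-\Phi(\inf I)\}$ is $L'$-Lipschitz on $I$ and carries the conditional law on $I$ to the uniform law on $[0,a_I]$.

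Taking products, we obtain for each block $B$ an $L'$-Lipschitz map $Y_B$ that carries the law of $Z$ given $B$ to the uniform law on a box $\Omega_B$. All sides of this box are at least $A=L/(2H)$. It is a union of cubes of side $h$, which we call {\it tiles}. With $\bar\phi_B=\sup_B\phi$, each tile corresponds to a latent probability of at most
\begin{equation}\label{eq:tile}
2h^p\bar\phi_B/L^p.
\end{equation}

The function $\phi_1\circ\Phi^{-1}$ is nonnegative and concave on $(0,1)$. Its value at $u'$ is therefore at most $\max\{u'/u,(1-u')/(1-u)\}$ times its value at $u$. It follows that $\bar\phi_B\le(1+\eta)^p\phi(z)$ whenever $z\in B$ and all $\Phi(z_i)$ lie in $[\eta,1-\eta]$. The last condition fails with probability at most $2p\eta$.

\noindent{\bf Step 3: sorting.} List the cells by increasing $\rho(x_c)$ and the blocks by increasing $\bar\phi_B$. Assign cells to blocks in this order, so that each block receives mass exactly $H^{-p}$. This requires at most $H^p$ cuts of cells. We declare the resulting pieces to be irregular cells, with the same $x_c$. The bounds \eqref{eq:cells} persist, because $H^p\le\eta^{-d}$, $h\le\eta^{79}$, and a regular cell has mass at most $2(Mh)^d$.

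For $x\in c$ and $z\in B$, define $\bar r(x,z)=b\{\bar\phi_B/(\omega_k\rho(x_c))\}^{1/k}$. By (A1) and Step 2, $\E|\bar r-r|\lesssim\eta b$ under every coupling. A coupling that sends each cell into its own block makes $\rho(x_c)$ and $\bar\phi_B$ comonotone, and so it minimizes $\E\bar r$. Every such coupling therefore satisfies
\begin{equation}\label{eq:sorted}
\E\,r(X,Z)-R_L\lesssim\eta b.
\end{equation}

\noindent{\bf Step 4: arranging the cells within a block.} Put $t_j=2^jt_0$, and let $J$ be the first index with $t_J>2M$. We form a tree. Its nodes at level $0$ are the cells, located at the points $x_c$. Its nodes at level $j\in\{1,\dots,J\}$ are the $N_j$ points of a maximal $t_j$-separated subset of $\cX$. The parent of a node is a nearest node at the next level. There is a single root at level $J$. Attach to each node $v$ at level $j$ the ball $\mathbb B_v=B(v,2t_j)$. This ball contains the balls of its children.

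Fix a block, with box $\Omega$. Order its tiles so that, for every $m\ge0$, the tiles in any one cube of the grid of side $2^mh$ are consecutive. Order the points within each tile lexicographically. List the cells of the block in depth-first order, and give them consecutive intervals $\Omega_c$ of the ordered box, with latent probability $P_X(c)$. For each node $v$, the union $\Omega_v$ of the sets $\Omega_c$ below $v$ is again an interval.

Let $E_j$ be the set of points of $\Omega$ within distance $8t_j$ of $\partial\Omega$ or of a point that belongs to a different node at level $j$. We claim that
\begin{equation}\label{eq:seams}
\sum_{j=0}^Jt_j\,|E_j|/|\Omega|\lesssim\eta b.
\end{equation}
Consider the grid of side $a=2^mh\le A$. At most $N_j$ of its cubes meet two of the sets $\Omega_v$ at level $j$. Every other point of $E_j$ lies within $8t_j$ of a grid wall or of $\partial\Omega$. Thus
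\[
|E_j|/|\Omega|\le N_j(a/A)^p+Cp\,t_j/a.
\]
Let $q_j=(N_jt_j^p/A^p)^{1/(p+1)}$. If $q_j<1$, then $h\le t_j/q_j\le A$. We can then choose $a$ between $t_j/(2q_j)$ and $t_j/q_j$, which gives $|E_j|/|\Omega|\le Cp\,q_j$. If $q_j\ge1$, this bound is trivial.

Now $A^{-p}=(2H)^pb^k$, and $M^{O(d)}(2H)^p\le\eta^{-k}$ for large $C_1$ because $p\le k/3$. By \eqref{eq:cells} and \eqref{eq:net},
\[
q_0^{p+1}\le\Big(\frac{b}{\eta s}\Big)^k=\eta^{9k},\qquad q_j^{p+1}\le\Big(\frac{b}{\eta t_j}\Big)^k\le(2^{-j}\eta^{20})^k\quad(j\ge1).
\]
For $d\ge20$ we have $k/(p+1)\ge5/2$. Hence $q_j\le4^{-j}\eta^{22}$ for all $j\ge0$. Since $h\eta^{22}=\eta b$, this proves \eqref{eq:seams}.

\noindent{\bf Step 5: folding.} Each $\Omega_c$ consists of whole tiles and at most two partial tiles. By \eqref{eq:cells} and \eqref{eq:tile}, all partial tiles together have probability at most $M^{O(d)}(b/s)^k\le\eta^{22}$.

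Let $c$ be regular, and let $\bar r\le M^2b$ be the value of $\bar r(x,z)$ for $c$ and its block. By \eqref{eq:tile}, the number $N$ of whole tiles in $\Omega_c$ satisfies
\[
N\ge\frac{s^k}{4\omega_k\bar r^k}-2\ge\frac{s^k}{8\omega_k\bar r^k}.
\]
Apply Lemma \ref{lem:match} with $R=\eta^{-22/k}\bar r$. It provides one point $\xi_i$ for each whole tile, and its bound is $\lesssim b^2/s+s\eta^{11}\lesssim\eta b$. Define the fold $w:\R^p\to[0,h]^p$ by $w(y)_j=\operatorname{dist}(y_j,2h\mathbb Z)$. It is 1-Lipschitz and maps each tile isometrically onto $[0,h]^p$. Put
\[
F^\circ(y)=\psi_c(w(y),\xi_i)\qquad\text{on the $i$th whole tile of }\Omega_c.
\]
On the rest of $\Omega_c$, and on all of $\Omega_c$ when $c$ is irregular, put $F^\circ=x_c$.

We now define the coupling. Choose a cell $c$ with probability $P_X(c)$, draw $Y$ uniformly from $\Omega_c$, and set $Z=Y_B^{-1}(Y)$, where $B$ is the block of $c$. Then $Z$ has the prior law. If $c$ is irregular or $Y$ lies in a partial tile, draw $X$ from its law given $c$. Otherwise $w(Y)$ is uniform and independent of the index $I$ of the tile. Couple $U$ with $I$ as in Lemma \ref{lem:match}, independently of $w(Y)$. Then $(w(Y),U)$ is uniform on $K$. By Step 1, we can draw $X$ from its law given $c$ so that it differs from $\psi_c(w(Y),U)$ with probability $\lesssim S$.

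In all cases $\|X-F^\circ(Y)\|\le2t_0$. Also $\exp(\tau)R\le\theta\bar r$. Therefore
\begin{equation}\label{eq:ideal}
\E\big(\|X-F^\circ(Y)\|-\theta\bar r\big)_+\lesssim\eta b+h(\eta^{22}+S)\lesssim\eta b.
\end{equation}

\noindent{\bf Step 6: removing the discontinuities.} We join the pieces along the tree, an idea that goes back to \citet{kaufman}. By the theorem of \citet{kirszbraun}, a Lipschitz map on a subset of $\R^p$ with values in $\R^D$ extends to $\R^p$ with the same constant. If its values lie in a ball, we can keep them there by projecting. All extensions below are of this kind. Put $\lambda=1+1/(4p)$.

Let the {\it core} of a tile consist of its points at distance at least $g=10M^2s$ from its boundary. Different cores are at least $2g$ apart, while $\|\xi_i-\xi_j\|\le s\sqrt k$. On the cores of the whole tiles of a regular cell, $F^\circ$ therefore has Lipschitz constant at most $\exp(\tau)\{1+s\sqrt k/(2g)\}\le\lambda$. Extend it from these cores to a $\lambda$-Lipschitz map $F_0:\Omega_c\to\mathbb B_c$. For an irregular cell put $F_0=x_c$. On a whole tile, $F_0$ and $F^\circ$ differ on a fraction at most $2pg/h$ of the points, and by at most $4g\sqrt p$. On a partial tile they differ by at most $4t_0$. So
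\begin{equation}\label{eq:cores}
\E\|F_0(Y)-F^\circ(Y)\|\lesssim s^2/h+h\eta^{22}\lesssim\eta b.
\end{equation}

Suppose that $j<J$ and that, for every node $v$ at level $j$, the map $F_j$ is $\lambda$-Lipschitz from $\Omega_v$ to $\mathbb B_v$. Let $v$ be a node at level $j+1$. Two points of $\Omega_v\setminus E_j$ that belong to different children are at least $8t_j$ apart, and $8t_j$ is the diameter of $\mathbb B_v$. Hence $F_j$ is $\lambda$-Lipschitz on $\Omega_v\setminus E_j$. Extend it to $F_{j+1}:\Omega_v\to\mathbb B_v$. After the last level, keep $F_J$ on $\Omega\setminus E_J$, prescribe the root as the value on $\partial\Omega$, and extend once more to a $\lambda$-Lipschitz map $F$ on $\Omega$. Stage $j$ changes the map only on $E_j$, and by at most $8t_j$. By \eqref{eq:seams} and \eqref{eq:cores},
\begin{equation}\label{eq:glued}
\E\|F(Y)-F^\circ(Y)\|\lesssim\eta b.
\end{equation}

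Define $G=F\circ Y_B$ on each block $B$. Its Lipschitz constant there is at most $\lambda L'\le L$. The blocks are convex, and $G$ equals the root on their boundaries. So $G\in\cG_L$, where for the uniform prior we let $G$ equal the root outside the cube. By \eqref{eq:ideal}, \eqref{eq:glued} and Step 3,
\[
\E\big(\|X-G(Z)\|-\theta\,r(X,Z)\big)_+\lesssim\eta b,
\]
and \eqref{eq:sorted} holds. Choose $C_1$ so large that both bounds are at most $M^{-11}b$. Finally, pass to an encoder as at the beginning of Appendix C, using a partition that refines the cells. This encoder still sends each cell into its block.
\end{proof}

\subsection*{D. Proof of Theorem \ref{thm:main}}

We use the notation of Appendix C.1 with $Z=Q(X)$. Let $\varepsilon=C\log M/k$ dominate the relative errors in Theorem \ref{thm:value} and in \eqref{eq:lower}. By (A4), $\varepsilon\le1/4$.

(a). For any coupling with $\E e\le(1+\delta)W_L$, inequality \eqref{eq:lower} gives
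\begin{align*}
\E|e-r|&=\E e-\E r+2\E(r-e)_+\\
&\le(1+\delta)(1+\varepsilon)R_L-(1-2\varepsilon)R_L\le(2\delta+3\varepsilon)R_L.
\end{align*}
Since $R_L\le2W_L$, the claim follows.

(b). Put $v=\|Z\|^2/(2k)$. Since $R_L\le\max r\le\Lambda\,r(x,0)$ for every $x$, we have $r\ge R_L\exp(-v)/\Lambda$. For $A\ge0$,
\[
\log(1+A\exp v)\le A\exp(4)+v\,\mathbf 1\{v>4\}.
\]
Moreover, $k\,\E[v\,\mathbf 1\{v>4\}]\le4\,\E\exp(\|Z\|^2/4-k)\le4$. For any $\theta\ge1$ we have $e/r\le\theta\{1+(e-\theta r)_+/r\}$. Together these bounds give
\begin{equation}\label{eq:plus}
\E\Delta_+\le k\log\theta+\frac{Ck\Lambda}{R_L}\,\E(e-\theta r)_++4.
\end{equation}
Take $\theta=1$, apply part (a), and add the bound \eqref{eq:minus} on $\E\Delta_-$.

(c). The density of $P_T$ is $\phi(Q(x))\exp(-e_x/T)/\mathcal N$, where $\mathcal N$ is its normalizing constant. The volume of $\cX$ is at most $M^d$. By \eqref{eq:tube},
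\begin{align*}
\mathcal N&=\int_0^\infty\frac{\exp(-u/T)}{T}\int_\cX\phi(Q(x))\mathbf 1\{e_x\le u\}\,dx\,du\\
&\le C\sqrt k\,\omega_kL^pk!\,T^k+M^d\exp\{-1/(M^2T)\}.
\end{align*}
By \eqref{eq:range} and Theorem \ref{thm:value}, the first term is at least $M^{-Cd}$, and $1/(M^2T)\ge kM$. So the first term dominates. Stirling's formula and Theorem \ref{thm:value} give
\[
\log\mathcal N\le\log(\omega_kL^pR_L^k)-k+C\log M.
\]
Bounding $R_L$ by the independent coupling, we get
\[
\log(\omega_kL^pR_L^k)\le k\log\E\,\rho(X)^{-1/k}+k\log\E\,\phi(Z)^{1/k}.
\]
Also $k\log\E\,\phi(Z)^{1/k}-\E\log\phi(Z)=\frac p2\{1-k\log(1+1/k)\}\le1$, and $\E e/T\le k(1+\delta)$. Hence
\[
\mathrm{KL}(P_X\|P_T)=\E\log\rho(X)-\E\log\phi(Z)+\E e/T+\log\mathcal N\le k\delta+C\log M+\mathcal V.
\]

(d). Apply \eqref{eq:plus} to the pair of Proposition \ref{prop:build}. Since $\Lambda\le M^3$ and $R_L\ge M^{-2}b$, that pair has $\E\Delta\le C\log M$. Now $\E\Delta=k\,\E\log e-k\,\E\log r$, and $\E\log r$ is the same for all $Q\in\cQ$. A pair as in (d) therefore has $\E\Delta\le k\delta+C\log M$. We conclude from $\E|\Delta|=\E\Delta+2\E\Delta_-$ and \eqref{eq:minus}.

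\subsection*{E. Proof of Theorem \ref{thm:plain}}

Let $\nu$ be the probability density proportional to $\rho^{k/(k+1)}$. Its values lie between $\min\rho$ and $\max\rho$, it satisfies (A1), and $\rho\le\Lambda\nu$. We apply Appendices B and C to the data density $\nu$ and the uniform prior. The predicted error is then $r(x)=(\omega_kL^p\nu(x))^{-1/k}$. Comparing powers of $\rho$ shows that $\rho r=R^\circ\nu$ for a constant $R^\circ$. Thus
\begin{equation}\label{eq:tilt}
\bar e=R^\circ\,\E_\nu(e_X/r(X)),\qquad\rho(x)=\frac{R^\circ}{\omega_kL^pr(x)^{k+1}}.
\end{equation}
Write $e/r$ for $e_X/r(X)$, and put $\Delta=k\log(e/r)$. Theorem \ref{thm:onesided} with $a=p$ gives $\E_\nu\Delta_-\le C\log M$ for every encoder with values in the cube. So $\E_\nu(1-e/r)_+\le\varepsilon$, where $\varepsilon=C\log M/k\le1/4$. By Proposition \ref{prop:build} and \eqref{eq:range}, some pair has $\E_\nu(e/r)\le1+\varepsilon$. For the pair in the theorem, it follows that
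\[
1-\varepsilon\le\bar e/R^\circ\le(1+\delta)(1+\varepsilon),\qquad\E_\nu\Delta_+\le k\,\E_\nu(e/r-1)_+\le2k(\delta+\varepsilon).
\]
By \eqref{eq:tilt}, the difference in the theorem equals $\log(\bar e/R^\circ)-(1+1/k)\Delta$. The claim follows from $\E|\Delta|\le\Lambda\,\E_\nu|\Delta|$.

\subsection*{F. Proofs of the Corollaries}

For Corollary \ref{cor:hdr}, the set $\widehat U$ is in each case a superlevel set, at some level $u$, of a function $f$ with $\E|f(X)-\log\rho(X)|\le\beta$. In the first two cases this is Theorem \ref{thm:main}(b) or Theorem \ref{thm:plain}. In the third, replace $\|Q(x)\|^2$ by $p$ in $\ell(x)$, which costs $\E|\|Z\|^2-p|/2\le\sqrt p$. Let $U'=\{\log\rho\ge u\}$. Markov's inequality gives $P_X(U'\triangle\widehat U)\le m(t)+\beta/t$. The sets $U$ and $U'$ are nested, so
\[
P_X(U\triangle U')=|P_X(\widehat U)-P_X(U')|\le P_X(U'\triangle\widehat U).
\]
Adding the two bounds proves the corollary.

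For Corollary \ref{cor:sample}, round $P_n$ and $P_X$ to a maximal $t$-separated set, with $t=M^{-10}b$. By \eqref{eq:net} and the assumption on $n$,
\[
\E\,W_1(P_n,P_X)\le2t+M\{(M^{O(1)}/t)^d/n\}^{1/2}\le3t.
\]
By \eqref{eq:range}, Theorem \ref{thm:value} and Markov's inequality, $W_1(P_n,P_X)\le W_L/k$ with probability at least $1-1/M$. On this event $W_1(P_X,P_{\widehat G(Z)})\le(1+3/k)W_L$. So there is a $Q\in\cQ$ for which $(\widehat G,Q)$ is $(4/k)$-optimal. We have $\widehat\ell(X)\ge\ell(X,Q(X))$ unless $\|Q(X)\|^2>8k$, and this exception has probability at most $\exp(-k)$. Theorem \ref{thm:main}(b) and Markov's inequality then bound the lower deviations of $\widehat\ell$, and Theorem \ref{thm:onesided} bounds the upper deviations.

\end{document}
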